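# The Price of the Booster: Optimal Regret Trade-offs for Self-Play in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play algorithms for zero-sum Markov games with general function approximation obtain $\sqrt T$ regret for one player by making the other a *booster*, whose regret is not counted. We determine what the booster must pay. Let $d$ be a decoupling coefficient, $\kappa$ the logarithmic size of the function class, and $\Gamma$ the largest interaction between the two players' actions in that class. Under the usual completeness assumption, and up to logarithms and powers of the horizon, regrets $R_1\le R_2$ are jointly achievable if and only if $R_1\ge\sqrt{d\kappa T}$ and either $R_1\ge\Gamma T$ or $R_1^2R_2\ge d\kappa T^2$. If completeness also covers the boosters' policies, the second condition becomes $R_1^2R_2\ge\Gamma d\kappa T^2$. In the worst case, therefore, $\sqrt T$ regret for one player forces nearly linear regret on the other. The lower bounds hold for every algorithm. The upper bounds come from a posterior sampling method in which boosters are audited by further boosters at geometrically decreasing rates.

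## 1. Introduction

In self-play, one learner controls both players of a zero-sum Markov game (MG). In tabular and linear games, both executed policies can approach equilibrium together, with $\sqrt T$ regret against their best responses (Bai & Jin, 2020; Xie et al., 2020).

The results for general function approximation have a different form. Jin et al. (2021) and Huang et al. (2021) designate a main agent and let her opponent search for her weaknesses. Xiong et al. (2022), who call this opponent the booster, show that posterior sampling can fill both roles. These analyses bound only the main agent's regret. Exchanging the roles trains the other player, but in each run one of the two executed policies has no guarantee.

It has been unclear whether this asymmetry belongs to the method or to the problem. We show that it belongs to the problem, and we quantify it. Our contributions are as follows.

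- We characterize the achievable pairs of regrets in terms of $T$, $d$, $\kappa$ and one further parameter, the interaction $\Gamma$. We do so under the completeness assumption of Xiong et al. (2022), imposed for both players, and under its extension to the boosters' policies. The two answers differ.
- We prove information-theoretic lower bounds in exactly complete classes. They show that a nearly linear cost to the booster is unavoidable. They also show that the $\sqrt T$ duality-gap bounds for linear games do not extend to these classes.
- We give a posterior sampling algorithm that attains both frontiers. It needs no policy class and makes fewer than two posterior draws per episode on average.

The guarantees are in expectation. As in the works above, the algorithm need not be computationally efficient.

### 1.1 Related Works

Duality-gap regret of order $\sqrt T$ is known for tabular games (Bai & Jin, 2020; Liu et al., 2021) and linear games (Xie et al., 2020), where Li et al. (2026) obtain the minimax rate. These methods play an equilibrium of pointwise upper and lower confidence bounds. Jin et al. (2021) explain that this technique needs a strong closure property, and introduce the exploiter to avoid it. Qiu et al. (2023) learn policies for both players but collect data with separate exploiters. N. Xiong et al. (2023) bound the equilibrium regret of the executed policies. Their deviations are restricted to a given policy class, and they assume completeness for every joint policy in it. Our deviations are unrestricted.

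We use the conditional posterior of Dann et al. (2021), the optimistic prior of Zhang (2021), and their adaptation to games by Xiong et al. (2022). Iterated responses appear in cognitive hierarchy models (Camerer et al., 2004) and league training (Vinyals et al., 2019). Costly information is a familiar source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006), which Foster et al. (2023) connect to equilibrium learning. Our lower bounds must create such a cost while preserving completeness and a small decoupling coefficient.

## 2. Problem Formulation

We consider an episodic game with horizon $H$, finite ordered action sets $\mathcal A,\mathcal B$, transitions $\mathbb P_h$ and initial state $x^1$. Rewards $r^h$ are deterministic and nonnegative, and they sum to at most one in every episode. The max-player has sign $+$ and the min-player has sign $-$. A Markov policy consists of one *rule* for each step.

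Let $V^*$ be the value of the game at $x^1$. Let $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ be the values of $\mu$ and $\nu$ against their best responses.

**Performance metrics.** If the learner executes $\pi^{(t)}=(\mu_t,\nu_t)$ in episode $t$, then
$$\mathrm{Reg}_+=\sum_{t=1}^T\big(V^*-V^{\mu_t,\dagger}\big),\qquad \mathrm{Reg}_-=\sum_{t=1}^T\big(V^{\dagger,\nu_t}-V^*\big).$$
Their sum is the cumulative duality gap, where $\mathrm{Gap}(\mu,\nu)=V^{\dagger,\nu}-V^{\mu,\dagger}$.

### 2.1 Function Approximation

The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions of $(x,a,b)$. Put $\kappa=H+\ln|\mathcal F|$. A policy written in an action slot denotes an expectation over its action.

Each $f\in\mathcal F$ induces *Nash policies* $(\mu_f,\nu_f)$ through a saddle point of each matrix $f^h(x,\cdot,\cdot)$. We use a fixed selection, which takes the first pure saddle point whenever there is one. Two functions induce the *booster policies*
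$$\nu_{f,g,h}(x)=\arg\min_b g^h(x,\mu_f,b),\qquad \mu_{f,g,h}(x)=\arg\max_a g^h(x,a,\nu_f),$$
with ties going to the first action. A policy has *order 0* if each of its rules is a Nash rule. It has *order 1* if each of its rules is a Nash rule or a booster rule.

A *target* $\rho$ is a policy of one player, or the symbol $*$. Define
$$V^\mu_{g,h}(x)=\min_b g^h(x,\mu,b),\qquad V^\nu_{g,h}(x)=\max_a g^h(x,a,\nu),\qquad V^*_{g,h}=V^{\mu_g}_{g,h},$$
all of which are zero at step $H+1$. We write $V^\rho$ for the corresponding true value, namely $V^{\mu,\dagger}$, $V^{\dagger,\nu}$ or $V^*$. The Bellman operators and residuals are
$$\mathcal T_h^\rho g=r^h+\mathbb P_hV^\rho_{g,h+1},\qquad \mathcal E_h^\rho(g)=g^h-\mathcal T_h^\rho g .$$
We call $\mathcal F$ *complete for* $\rho$ if, for all $g\in\mathcal F$ and all $h$, some member of $\mathcal F_h$ is within $1/(HT)$ of $\mathcal T^\rho_hg$ in supremum norm.

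**Assumption 1 (Nash completeness).** $\mathcal F$ is complete for every policy of order 0.

**Assumption 2 (Booster completeness).** $\mathcal F$ is complete for every policy of order 1.

Assumption 1 is the completeness condition of Xiong et al. (2022) for both players. It implies completeness for $*$. The tolerance lets us replace an infinite, exactly complete class by a finite net.

**Definition 1 (Interaction).** $\Gamma$ is the supremum, over $f\in\mathcal F$, steps, states and actions, of
$$\big|f^h(x,a,b)-f^h(x,a,b')-f^h(x,a',b)+f^h(x,a',b')\big|.$$

A class for a turn-based game, in which each function ignores the idle player's action, has $\Gamma=0$. So does any class of functions $u(x,a)+v(x,b)$. When $\Gamma=0$, booster rules are Nash rules and the two assumptions coincide.

For a residual $\mathcal E=(\mathcal E_h)_h$ and a policy pair $\pi$, put
$$\mathrm{err}(\mathcal E,\pi)=\sum_h|\mathbb E_\pi\mathcal E_h|,\qquad \mathrm{sq}(\mathcal E,\pi)=\sum_h\mathbb E_\pi[\mathcal E_h^2].$$

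**Definition 2 (Decoupling coefficient).** A number $d\ge1$ is a decoupling coefficient if
$$\sum_{t\le n}\mathrm{err}(\tilde{\mathcal E}^t,\tilde\pi^t)\le\gamma\sum_{t\le n}\sum_{t'<t}\mathrm{sq}(\tilde{\mathcal E}^t,\tilde\pi^{t'})+\frac d{4\gamma}$$
for all $n\le T$, all $\gamma\in(0,1]$, all pairs $\tilde\pi^t$ of order 1, and all residuals $\tilde{\mathcal E}^t$ with targets of order 1.

This is the inequality of Xiong et al. (2022), required for both players and with the two sequences varying separately, as they do for the Bellman eluder dimension. Section 5.2 gives bounds on $d$. The algorithm may use upper bounds in place of $d$, $\kappa$ and $\Gamma$.

## 3. Algorithm

### 3.1 Overview

By default, both players follow the Nash policies of one sampled function. With probability $q_-$ the min-player acts as a booster, and with probability $q_+\le q_-$ the max-player does. More rarely, a second booster audits the resulting pair, a third audits the audit, and so on.

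### 3.2 The Posterior

Before episode $t$, let $L^h(u,U)=\sum_{t'<t}\big(u(x^h_{t'},a^h_{t'},b^h_{t'})-r^h_{t'}-U(x_{t'}^{h+1})\big)^2$. For a target $\rho$ and a real number $\lambda$, the distribution $\mathrm{Post}(\rho,\lambda)$ gives $g\in\mathcal F$ probability proportional to
$$\exp\big(\lambda V^\rho_{g,1}(x^1)\big)\prod_{h=1}^H\frac{\exp(-L^h(g^h,V^\rho_{g,h+1}))}{\sum_{u\in\mathcal F_h}\exp(-L^h(u,V^\rho_{g,h+1}))}.$$
This is the conditional posterior with a uniform prior.

### 3.3 The Boosters

The main agent draws $f$ and forms $\pi_0=(\mu_f,\nu_f)$. Booster $j$ acts for a player $s_j$, takes the other player's policy in $\pi_{j-1}$ as her target $\rho_j$, and draws $g_j$. Her *reply* is of one of two kinds.

- An *exact* reply, allowed only for $j=1$, is $\nu_{f,g_1}$ or $\mu_{f,g_1}$. We then put $\Delta_j=0$.
- A *rounded* reply is her Nash policy for $g_j$. We then put $\Delta_j=H\Gamma$.

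The pair $\sigma_j$ combines $\rho_j$ with her reply. The pair $\tau_j$ combines $\rho_j$ with her policy in $\pi_0$.

A *descent* from level $k$ is a sequence $k\ge j_1\ge\dots\ge j_H\ge1$ together with a bit. If the bit is 0, the descent $\omega$ defines the pair $\pi^\omega$ that follows $\sigma_{j_h}$ at step $h$. If the bit is 1, $\pi^\omega$ instead follows $\tau_{j_H}$ on the last constant block of the sequence.

For $k\ge2$, let $\Omega_k$ be the set of all descents from level $k$. Let $\Omega_1$ contain only the constant sequence with bit 0. The sizes of these sets are
$$N_1=1,\qquad N_k=2\binom{H+k-1}{H}\quad(k\ge2).$$

### 3.4 The Learning Process

Put $z=1/(H+2)$. For each sign $s$, let $p_{1,s}=q_s$, and let $p_{k,s}=q_+z^{2k-2}$ for $k\ge2$. Given $s_1$, define $\lambda_j$ by
$$\frac1{\lambda_j}=\sqrt{\frac{dN_j}{p_{j,s_1}\kappa T}}+\frac{\Delta_j}\kappa ,\tag{3.1}$$
and let $\lambda_0$ be the value of $\lambda_1$ for $s_1=-$.

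> **Algorithm 1: Posterior Sampling with Audited Boosters.** In each episode:
>
> 1. Draw $(k,s_1)$ with probability $p_{k,s_1}$. With the remaining probability, set $k=0$.
> 2. Draw $f\sim\mathrm{Post}(*,\lambda_0)$ and set $\pi_0=(\mu_f,\nu_f)$.
> 3. For $j=1,\dots,k$:
>    - if $j\ge2$, draw $s_j$ uniformly from $\{+,-\}$;
>    - let $\rho_j$ be the policy of player $-s_j$ in $\pi_{j-1}$;
>    - draw $g_j\sim\mathrm{Post}(\rho_j,s_j\lambda_j)$ and form $\sigma_j$ and $\tau_j$;
>    - draw $\omega_j$ uniformly from $\Omega_j$ and set $\pi_j=\pi^{\omega_j}$.
> 4. Execute $\pi_k$ and record the trajectory.

There are three variants. In the *audited* variant, booster 1 is exact and all others are rounded. In the *rounded* variant, every booster is rounded. In the *plain* variant, booster 1 is exact and we set $p_{k,s}=0$ for $k\ge2$.

## 4. Sketch of the Main Ideas

**Why the booster must pay.** To keep her regret below $R_1$, the main agent must distinguish actions whose values differ by about $R_1/T$. This takes about $d\kappa T^2/R_1^2$ informative episodes. We construct games in which an episode is informative only if the booster exposes herself. The cheap alternatives can be exploited through a secret route, which a best response knows and the learner cannot find. Every Bellman backup covered by the assumption has the same value on the secret route as on the others. The class is therefore small and complete, yet reveals nothing about the route.

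**From exploitability to Bellman errors.** Suppose that booster $j$ chooses an action which $f$ considers poor. Comparing the continuations $\sigma_j$ and $\tau_j$ leaves three explanations: a Bellman error, the interaction, or a poor action of her target at a later step. That action belongs to an earlier booster, so the argument can be repeated. It moves forward in time and downward in level, and so traces out a descent.

**Why the audits are affordable.** The gap at level $k-1$ is bounded by errors on $N_k$ descents. If level $k$ is executed with probability $p_k$, these errors contribute about $p_{k-1}N_k\sqrt{d\kappa T/p_k}$ to the regret. For geometric $p_k$, the total is a convergent negative binomial series. Audits need only accuracy $\Gamma$, so rounded replies suffice and no policy of order higher than 1 arises.

## 5. Main Results

### 5.1 Theoretical Guarantee

Call $(R_1,R_2)$ *achievable* under an assumption if some algorithm has $\mathbb E\,\mathrm{Reg}_+\le R_1$ and $\mathbb E\,\mathrm{Reg}_-\le R_2$ on every instance that satisfies the assumption and has parameters at most $d,\kappa,\Gamma$. By symmetry we may take $R_1\le R_2$.

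**Theorem 1 (The regret frontier).** Let $H\ge3$, $\Gamma\in[0,1]$, $T\ge d\kappa$ and $\min\{d,\kappa\}\ge C_0H\ln(2T)$, where $C_0$ is an absolute constant. Let $0<R_1\le R_2\le T$.

(a) Under Assumption 1, $(R_1,R_2)$ is achievable if and only if
$$R_1\gtrsim\sqrt{d\kappa T}\quad\text{and}\quad\big[\,R_1\gtrsim\Gamma T\ \text{ or }\ R_1^2R_2\gtrsim d\kappa T^2\,\big].$$

(b) Under Assumption 2, $(R_1,R_2)$ is achievable if and only if
$$R_1\gtrsim\sqrt{d\kappa T}\quad\text{and}\quad R_1^2R_2\gtrsim\Gamma d\kappa T^2 .$$

Here $\gtrsim$ hides a factor $O(H^2)$ for sufficiency and a factor $\Omega(1/\ln^2(2T))$ for necessity.

The theorem follows from the next two results, which do not need its restrictions on $d$, $\kappa$ and $T$.

**Theorem 2 (Upper bounds).** Let $0<q_+\le q_-$ and $s\in\{+,-\}$.

(a) Under Assumption 1 and with $q_-\le1/2$, the plain variant satisfies
$$\mathbb E\,\mathrm{Reg}_s=O\big(\sqrt{d\kappa T/q_{-s}}+q_sT\big).$$

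(b) Under Assumption 2 and with $q_-\le z^2$, the audited variant satisfies
$$\mathbb E\,\mathrm{Reg}_s=O\big(\sqrt{d\kappa T/q_{-s}}+q_sH^2\Gamma T\big).$$

(c) Under Assumption 1 and with $q_\pm=z^2$, the rounded variant satisfies
$$\mathbb E\,\mathrm{Reg}_s=O\big(H\sqrt{d\kappa T}+H\Gamma T\big).$$

**Theorem 3 (Lower bounds).** Let $K\ge2$, $m\ge1$ and $H\ge3$ be integers, and let $\Gamma\in(0,1]$. Give each player $M\ge K+1$ actions, where $M^{H-2}\ge16T$. Let $0<R\le T/36$ and
$$n^\star=\frac{KmT^2}{(288R)^2}.$$
For each part below there is a family of games with a common function class, having
$$d=O\big((K+H)\ln 2T\big),\qquad \kappa=O\big(m\ln K+H\ln 2m+\ln T\big).$$
The conclusions concern any algorithm with $\mathbb E\,\mathrm{Reg}_+\le R$ throughout that family.

(a) If $R\le\Gamma T/36$, Family I satisfies Assumption 1 and has interaction at most $\Gamma$. On one of its games, $\mathbb E\,\mathrm{Reg}_-\ge n^\star/16$.

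(b) If $R\le\Gamma T/36$, Family II satisfies Assumption 2 and has interaction at most $\Gamma$. On one of its games, $\mathbb E\,\mathrm{Reg}_-\ge\Gamma n^\star/4-9R$.

(c) Family III satisfies Assumption 2 and has interaction zero. Such an algorithm exists only if $n^\star\le T$.

Completeness is exact in all three families. The bounds remain valid if the learner executes correlated mixtures of Markov policies and the best response cannot observe the draw.

### 5.2 Bounds for the Decoupling Coefficient

The following bounds adapt arguments of Dann et al. (2021) and Xie et al. (2023).

**Proposition 1.**

(a) *Bellman eluder dimension.* Call a sequence of order-1 pairs $\alpha$-independent at step $h$ if each member $\pi$ has a residual, as in Definition 2, with $|\mathbb E_\pi\mathcal E_h|>\alpha$ and $\sum_{\pi'\text{ earlier}}(\mathbb E_{\pi'}\mathcal E_h)^2\le\alpha^2$. If all such sequences with $\alpha\ge1/T$ have length at most $E\ge1$, then $d=O(EH\ln2T)$.

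(b) *Coverability.* Suppose that the triples $(x,a,b)$ at step $h$ are partitioned into cells on which all residuals are constant. Suppose that each cell has a weight bounding its probability under every policy pair, and that these weights sum to $W_h$. Then $d=(16+2\ln T)\sum_hW_h$ is a decoupling coefficient.

### 5.3 Interpretation of Theorem 1

In this subsection $\tilde\Theta$ hides logarithms and powers of $H$. Taking $R_1=R_2$ gives the following.

**Corollary 4.** The minimax cumulative duality gap is
$$\tilde\Theta\Big(\sqrt{d\kappa T}+\min\{\Gamma T,\ (d\kappa)^{1/3}T^{2/3}\}\Big)\quad\text{under Assumption 1},$$
$$\tilde\Theta\Big(\sqrt{d\kappa T}+(\Gamma d\kappa)^{1/3}T^{2/3}\Big)\quad\text{under Assumption 2}.$$

At the other end of the frontier, the main agent keeps the rate $\sqrt{d\kappa T}$ of Xiong et al. (2022). Under Assumption 2, the booster's optimal regret is then $\tilde\Theta(\sqrt{d\kappa T}+\Gamma T)$. Under Assumption 1 there is an abrupt transition: as $\Gamma$ passes $\tilde\Theta(\sqrt{d\kappa/T})$, her optimal regret jumps from $\tilde\Theta(\sqrt{d\kappa T})$ to $\tilde\Theta(T)$.

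The obstruction appears in very small classes. With $K=2$ and $m=1$, Family II can have three actions per player, horizon $O(\ln T)$, and at most three functions per step. The size of the game has to grow with $T$, since tabular algorithms would otherwise apply.

Xiong et al. (2022) also ask about general-sum games. In a zero-sum game, the two players' gains from deviating add up to the duality gap. Hence no general-sum extension that covers our instances can have $\sqrt T$ Nash or coarse correlated equilibrium regret with a prefactor polynomial in $d$, $\kappa$ and $H$.

## 6. Conclusion

The booster's regret is an inherent cost of self-play with general function approximation. Its size is determined by the interaction in the class and by the policies for which the class is complete. The optimal powers of $H$, adaptation to an unknown $d$, and efficient sampling remain open.

## Appendix A. Useful Lemmas

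Define the in-sample error $\mathrm{In}_t(\mathcal E)=\sum_{t'<t}\mathrm{sq}(\mathcal E,\pi^{(t')})$. The first lemma is a finite-class form of the posterior analysis of Dann et al. (2021), made uniform over targets.

**Lemma 1.** Let $\rho$ be $*$ or an order-1 policy of a fixed player, possibly random and dependent on past episodes. Suppose that $\mathcal F$ is complete for $\rho$. Let $0<\lambda\le\kappa T$ and $s=\pm1$. In episode $t$, draw $g\sim\mathrm{Post}(\rho,s\lambda)$ and put $o(g)=s\big(V^\rho_{g,1}(x^1)-V^\rho\big)$. Then
$$\mathbb E\,\mathrm{In}_t(\mathcal E^\rho(g))\le75\kappa+5\lambda\,\mathbb E\,o(g).$$

*Proof.* The possible functions $V^\rho_{g,h+1}$ form a fixed set $\mathcal U_{h+1}$. Its size is at most $2|\mathcal F_{h+1}|^3$, and it is one for $h=H$.

Fix $u\in\mathcal F_h$ and $U\in\mathcal U_{h+1}$. Write $\delta=u-r^h-\mathbb P_hU$ and $\xi=\mathbb P_hU-U(x^{h+1})$. The squared loss on one transition is $\delta^2+2\delta\xi+\xi^2$. Let $D^h(u,U)$ be the sum of $\delta^2+2\delta\xi$ over past episodes. The terms $\xi^2$ cancel in the posterior, so we may replace $L^h$ by $D^h$.

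Given $(x^h,a^h,b^h)$, the variable $\xi$ is centered and lies in an interval of length one. Hoeffding's lemma and $|\delta|\le2$ give
$$\mathbb E\big[\exp(-\delta^2-2\delta\xi)\mid x^h,a^h,b^h\big]\le\exp(-\delta^2/2)\le1-\delta^2/5.$$
Thus $\exp\big(\frac15\sum_{t'<t}\mathbb E_{\pi^{(t')}}\delta^2-D^h(u,U)\big)$ is a supermartingale in $t$ with initial value one. Let $Z^h$ be the logarithm of its sum over $(u,U)$, and let $Z=\sum_hZ^h$. By Jensen's inequality, $\mathbb EZ\le4\kappa$.

Put $B^h(U)=\ln\sum_u\exp(-D^h(u,U))$, so that $B^h(U)\le Z^h$. When $U=V^\rho_{g,h+1}$, completeness supplies $u$ with $|\delta|\le1/(HT)$. For this $u$ we have $|D^h|\le3/H$, and hence $B^h(U)\ge-3/H$.

The posterior is proportional to $\exp(-\Phi)$, where
$$\Phi(g)=-\lambda o(g)+\sum_h\big[D^h(g^h,V^\rho_{g,h+1})+B^h(V^\rho_{g,h+1})\big].$$
The bounds above show that $\Phi(g)\ge-\lambda o(g)+\frac15\mathrm{In}_t(\mathcal E^\rho(g))-Z-3$.

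Next, construct $\bar g\in\mathcal F$ backward in $h$ with $\|\mathcal E_h^\rho(\bar g)\|_\infty\le1/(HT)$. The Bellman operators are nonexpansive, so $|o(\bar g)|\le1/T$. It follows that $\Phi(\bar g)\le\kappa+3+Z$.

The entropy of the posterior is at most $\ln|\mathcal F|$, so the posterior mean of $\Phi$ is at most $\min\Phi+\ln|\mathcal F|$. Therefore
$$\mathbb E\big[\tfrac15\mathrm{In}_t(\mathcal E^\rho(g))-\lambda o(g)\big]\le2\mathbb EZ+\kappa+6+\ln|\mathcal F|\le15\kappa.\qquad\blacksquare$$

**Lemma 2.** In each episode, generate a residual $\tilde{\mathcal E}^t$ and a pair $\tilde\pi^t$ of the kind in Definition 2. Suppose that $\tilde\pi^t$ is executed on an event $A_t$ of probability $q$, independent of these objects and of the past. Then, for $\gamma\in(0,1]$,
$$\sum_t\mathbb E\,\mathrm{err}(\tilde{\mathcal E}^t,\tilde\pi^t)\le\gamma\sum_t\mathbb E\,\mathrm{In}_t(\tilde{\mathcal E}^t)+\frac d{4\gamma q}.$$

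*Proof.* Apply Definition 2 to the episodes in which $A_t$ occurs, and enlarge the inner sum to all past episodes. This gives
$$\sum_t\mathbf 1_{A_t}\mathrm{err}(\tilde{\mathcal E}^t,\tilde\pi^t)\le\gamma\sum_t\mathbf 1_{A_t}\mathrm{In}_t(\tilde{\mathcal E}^t)+\frac d{4\gamma}.$$
Take expectations and divide by $q$. ∎

## Appendix B. The Descent Lemma

Fix an episode and put $g_0=f$, $\rho_0=*$ and $s_0=+$. Write
$$U_{j,h}=V^{\rho_j}_{g_j,h},\qquad\mathcal E^{(j)}=\mathcal E^{\rho_j}(g_j),\qquad o_j=s_j\big(U_{j,1}(x^1)-V^{\rho_j}\big).$$
For a descent $\omega$ with last entry $j$, let
$$\mathrm{Err}(\omega)=\mathrm{err}(\mathcal E^{(0)},\pi^\omega)+\mathrm{err}(\mathcal E^{(j)},\pi^\omega).$$

**Lemma 3.** For every $k\ge1$,
$$o_k\le\mathrm{err}(\mathcal E^{(k)},\sigma_k)+\Delta_k,\tag{B.1}$$
$$s_k(U_{k,1}-U_{0,1})(x^1)\le\sum_{\omega\in\Omega_k}\mathrm{Err}(\omega)+N_k\Delta_k.\tag{B.2}$$

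*Proof.* Telescoping, as in Jiang et al. (2017), gives for every pair $\pi$
$$\mathbb E_\pi\Big[U_{j,h}(x^h)-\sum_{i\ge h}r^i\Big]=\sum_{i\ge h}\mathbb E_\pi\big[\mathcal E_i^{(j)}+U_{j,i}-g_j^i\big].\tag{B.3}$$

Let $j\ge1$, and suppose that player $-s_j$ follows $\rho_j$ from step $h$ on. Then
$$\eta(\pi):=s_j\sum_{i\ge h}\mathbb E_\pi[U_{j,i}-g_j^i]\ge0,$$
because $U_{j,i}$ optimizes over the action of player $s_j$.

If $\pi$ follows $\sigma_j$ from step $h$ on, then also $\eta(\pi)\le\Delta_j$. For an exact reply this is immediate. For a rounded reply of the max-player, Definition 1 gives, for all $a$ and $\nu$,
$$g(x,a,\nu)-g(x,\mu_g,\nu)\le g(x,a,\nu_g)-g(x,\mu_g,\nu_g)+\Gamma\le\Gamma .$$
The min-player's case is symmetric. A true best response to $\rho_k$ does at least as well as the reply in $\sigma_k$, so (B.3) with $h=1$ proves (B.1).

*A local decomposition.* Define the nonnegative losses
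$$\ell_h^+(x,a)=U_{0,h}(x)-f^h(x,a,\nu_f),\qquad \ell_h^-(x,b)=f^h(x,\mu_f,b)-U_{0,h}(x).$$
Then $f^h=U_{0,h}-\ell_h^++\ell_h^-+\iota_h$, where $|\iota_h|\le\Gamma$ by Definition 1. If player $s$ uses her rule from $\pi_0$ at step $h$, both $\ell_h^s$ and $\iota_h$ have mean zero at every state.

Put $s=s_j$ and subtract (B.3) for index $0$ from (B.3) for index $j$. For $\pi$ following $\rho_j$ from step $h$ on, this yields
$$s\,\mathbb E_\pi(U_{j,h}-U_{0,h})(x^h)=\sum_{i\ge h}\mathbb E_\pi\big[s(\mathcal E_i^{(j)}-\mathcal E_i^{(0)}+\iota_i)-\ell_i^{s}+\ell_i^{-s}\big]+\eta(\pi).\tag{B.4}$$
For $k=1$, take $h=1$ and $\pi=\sigma_1$. The target comes from $\pi_0$, so $\iota_i$ and $\ell_i^{-s}$ have mean zero, and (B.2) follows.

*A tree of descents.* Let $k\ge2$. By induction on $j$, every rule of player $s$ in $\pi_j$ is either her rule in $\pi_0$ or the reply rule of a booster $j'\le j$ with $s_{j'}=s$. Record this origin for each rule.

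We build a tree whose nodes are nonincreasing sequences, each with a *start*. The root is $(k,\dots,k)$ and has start 0. Consider a node $\mathbf j$ with last entry $j$ and start $h$. For each step $i>h$ at which the rule of $\rho_j$ originates with a booster $j'$, create the child $(j_1,\dots,j_{i-1},j',\dots,j')$ with start $i$. Necessarily $j'<j$ and $s_{j'}=-s_j$.

The sequence of a non-root node determines its start $i$, which is the beginning of its last constant block. It also determines its parent's sequence. The parent is the root if $i=1$, and is otherwise obtained by extending entry $i-1$ to the end. By induction on the start, distinct nodes have distinct sequences. There are therefore at most $N_k/2$ nodes.

For a node $\mathbf j$ with last entry $j$ and start $h$, define
$$A(\mathbf j)=\sum_{i>h}\mathbb E_{\pi^{(\mathbf j,0)}}\ell_i^{-s_j}.$$
At the root, (B.4) with $h=1$ gives
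$$s_k(U_{k,1}-U_{0,1})(x^1)\le\mathrm{Err}(\mathrm{root},0)+2H\Gamma+A(\mathrm{root}).\tag{B.5}$$

A term of $A(\mathbf j)$ vanishes if the relevant rule originates in $\pi_0$. Otherwise it corresponds to a child $\mathbf j'$ with start $i$ and last entry $j'$. Put $s=s_{j'}$, $\pi=\pi^{(\mathbf j',0)}$ and $\pi'=\pi^{(\mathbf j',1)}$. The term equals $\mathbb E_\pi\ell_i^s$, since the law of $x^i$ and the rule of player $s$ at step $i$ are unchanged.

Apply (B.4), with index $j'$ and step $i$, to both $\pi$ and $\pi'$. The left sides agree. Under $\pi'$, the terms $\ell^s$ and $\iota$ have mean zero from step $i$ on. Also $\mathbb E_\pi\ell_i^{-s}=\mathbb E_{\pi'}\ell_i^{-s}$. Subtracting the two identities and discarding terms of favorable sign, we obtain
$$\mathbb E_\pi\ell_i^s\le\mathrm{Err}(\mathbf j',0)+\mathrm{Err}(\mathbf j',1)+2H\Gamma+A(\mathbf j').$$
Substitute this repeatedly into (B.5). Each descent appears at most once, and the constants add up to at most $N_kH\Gamma=N_k\Delta_k$. ∎

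## Appendix C. Proof of Theorem 2

For the analysis, generate all levels in every episode, in two *towers* that share $f$, one for each value of $s_1$. In the plain variant the towers stop at level 1. The selection $(k,s_1)$ is independent of both towers and of the past.

All policies have order 1. In the plain and rounded variants, all policy targets have order 0. Also $\lambda_j\le\sqrt{\kappa T}\le\kappa T$. Thus Lemma 1 applies to every draw, conditionally on its sign.

Fix a tower and write
$$p_j=p_{j,s_1},\qquad X_j=\sqrt{d\kappa T/p_j},\qquad I_j=\sum_t\mathbb E\,\mathrm{In}_t(\mathcal E^{(j)}),\qquad O_j=\sum_t\mathbb E\,o_j.$$

**Step 1: in-sample errors.** Lemma 1 gives
$$I_j\le75\kappa T+5\lambda_jO_j,\qquad -O_j\le15\kappa T/\lambda_j.\tag{C.1}$$
We claim that $I_j\le360\kappa T$ for every $j\ge0$. If $\lambda_j<1/10$, this follows from $O_j\le T$.

Otherwise, first let $j\ge1$. The pair $\sigma_j$ is executed when this tower and level are selected and $\omega_j$ is the sequence $(j,\dots,j)$ with bit 0. That event has probability $p_j/N_j$. Use (B.1), Lemma 2 with $\gamma=1/(10\lambda_j)$, and (3.1) to get
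$$5\lambda_jO_j\le\frac{I_j}2+\frac{25\lambda_j^2dN_j}{2p_j}+5\lambda_j\Delta_jT\le\frac{I_j}2+\frac{35}2\kappa T.$$
Hence $I_j\le185\kappa T$.

For $j=0$, use the tower with $s_1=-$, in which $\lambda_0=\lambda_1$. Since $V^{\mu_f,\dagger}\le V^*$, inequality (B.2) gives
$$o_0+o_1\le(U_{0,1}-U_{1,1})(x^1)\le\mathrm{err}(\mathcal E^{(0)},\sigma_1)+\mathrm{err}(\mathcal E^{(1)},\sigma_1)+\Delta_1.$$
The same calculation yields $I_0+I_1\le150\kappa T+\frac12(I_0+I_1)+30\kappa T$. This proves the claim.

**Step 2: one level.** For $k\ge1$, let
$$Y_k=s_k\big(V^{\rho_k}-U_{0,1}(x^1)\big)=s_k(U_{k,1}-U_{0,1})(x^1)-o_k.$$
We show that
$$\sum_t\mathbb E\,Y_k\le53N_k(X_k+\Delta_kT).\tag{C.2}$$
If $p_k\kappa T<d$, then $X_k\ge T$ and (C.2) is immediate.

Otherwise, note that the sum in (B.2) is $N_k$ times the conditional mean of $\mathrm{Err}(\omega_k)$. The last entry $j$ of $\omega_k$ is independent of the past and of $\mathcal E^{(0)},\dots,\mathcal E^{(k)}$. So the bound of Step 1 also holds for the randomly indexed residual $\mathcal E^{(j)}$.

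Apply Lemma 2 to $(\mathcal E^{(0)},\pi_k)$ and to $(\mathcal E^{(j)},\pi_k)$, with $q=p_k$ and $\gamma=\sqrt{d/(1440p_k\kappa T)}$. Each application gives at most $19X_k$. By (C.1) and (3.1), $-O_k\le15\sqrt{N_k}X_k+15\Delta_kT$. Together with (B.2), these bounds prove (C.2).

**Step 3: the main agent's policies.** Put $X^\pm=\sqrt{d\kappa T/q_\pm}$, so that $X^-\le X^+$. Let $Y_1^\pm$ denote $Y_1$ in the two towers. Then $V^*-V^{\mu_f,\dagger}=Y_1^--o_0$ and $\mathrm{Gap}(\pi_0)=Y_1^-+Y_1^+$. Therefore
$$\sum_t\mathbb E\big(V^*-V^{\mu_f,\dagger}\big)\le68(X^-+\Delta_1T),\qquad \sum_t\mathbb E\big(V^{\dagger,\nu_f}-V^*\big)\le106(X^++\Delta_1T).\tag{C.3}$$
In the plain variant, $\Delta_1=0$. Player $s$ departs from $\pi_0$ with probability at most $q_s$, at a cost of at most one. This proves (a).

**Step 4: boosters and audits.** For $k\ge1$ the sign $s_{k+1}$ is fair, so $\mathbb E\,\mathrm{Gap}(\pi_k)=2\mathbb E\,Y_{k+1}$. In either tower, (C.2) gives
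$$\sum_t\mathbb E\,\mathrm{Gap}(\pi_k)\le106N_{k+1}\big(z^{-k}X^++H\Gamma T\big).\tag{C.4}$$
By the negative binomial series,
$$\sum_{k\ge1}N_{k+1}z^k=2\big[(1-z)^{-(H+1)}-1\big]\le2(e-1)<4,$$
and consequently $\sum_{k\ge1}N_{k+1}z^{2k-2}\le4/z$.

Every selection $(k,s_1)$ with $k\ge1$, other than $(1,-)$, has probability $q_+z^{2k-2}$. By (C.4), the total expected gap of these selections is at most
$$848\big(z^{-2}\sqrt{q_+d\kappa T}+z^{-1}q_+H\Gamma T\big)=O\big(X^-+q_+H^2\Gamma T\big),$$
where we used $\sqrt{q_+q_-}\le z^2$.

Under the selection $(1,-)$, the max-player follows $\mu_f$, so her regret is covered by (C.3). Since $N_2\le2/z$, the min-player's cost is at most
$$212\,q_-\big(z^{-2}X^++z^{-1}H\Gamma T\big)=O\big(X^++q_-H^2\Gamma T\big).$$
Adding (C.3) gives $\mathbb E\,\mathrm{Reg}_s=O(X^{-s}+q_sH^2\Gamma T+\Delta_1T)$. Taking $\Delta_1=0$ proves (b). Taking $\Delta_1=H\Gamma$ and $q_\pm=z^2$ proves (c). ∎

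## Appendix D. Proof of Theorem 3

Put $\epsilon=9R/T\le1/4$, so that $n^\star=Km/(1024\epsilon^2)\ge1/32$. In parts (a) and (b) we have $\epsilon\le\Gamma/4$.

### D.1 The games

During steps $1,\dots,H-2$, the state records the actions of one designated player. Her complete word of actions is a *door*, and one of the $M^{H-2}$ doors, $w^*$, is secret.

At step $H-1$ the state includes a uniformly random context $c\in[m]$, and the players play a matrix game. An entry $v$ of the matrix means that the final state is "win" with probability $\frac12+v$ and "lose" otherwise. The only reward is one, paid at "win" in step $H$.

The first $K$ rows are *arms*. The correct arm in context $c$ is $\theta_c$, where $\theta\in[K]^m$ is unknown. Actions not listed below are copies of the player's first action.

**Family I.** The max-player chooses the door. The state at step $H-1$ is $(c,i)$, where $i$ is a label in $[64T^2]$. The label is uniform behind ordinary doors, and equals an unknown $i^*$ behind $w^*$. The columns are pass, probe$_1$ and probe$_2$. Pass pays $0$. Against arm $a$, probe$_b$ pays
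$$-\epsilon\mathbf 1\{a\ne\theta_c\}+\tfrac12\mathbf 1\{(i,b)=(i^*,b^*)\},$$
where $b^*\in\{1,2\}$ is unknown. The interaction is $\epsilon$.

**Family II.** The min-player chooses the door. Ordinary doors lead to a state $y_c$, and $w^*$ leads to a state $y_c'$. There is one extra row, the counter. The third column, the trap, is the only one that differs between the two states.

| | pass | probe | trap at $y_c$ | trap at $y'_c$ |
|---|---|---|---|---|
| arm $\theta_c$ | $0$ | $0$ | $0$ | $0$ |
| other arm | $0$ | $-\epsilon$ | $0$ | $-\epsilon$ |
| counter | $-\epsilon$ | $\Gamma/2$ | $-\epsilon$ | $-\epsilon$ |

The interaction is $\Gamma/2+2\epsilon\le\Gamma$.

**Family III.** All doors are alike, and every column pays $-\epsilon\mathbf 1\{a\ne\theta_c\}$. Every column counts as a probe.

In each matrix, the first pure saddle point consists of arm $\theta_c$ and the first column. Thus $V^*=\frac12$ in every game.

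### D.2 The function class

Let $\mathcal F_H=\{r^H\}$, and let $\mathcal F_{H-1}$ consist of the family's win-probability functions. These do not depend on $w^*$, and there are at most $128T^2K^m$ of them. For $h\le H-2$, let $\mathcal F_h$ consist of the constants
$$\tfrac12-\epsilon j/m\quad\text{and}\quad\tfrac12+\Gamma j/(2m),\qquad 0\le j\le m.$$
This gives the stated bound on $\kappa$. Only the backup from step $H-1$ to step $H-2$ needs checking.

In Family I, a Nash rule of the max-player selects an arm that depends only on $c$. Its best-response value under $g$ is $\frac12$ if that arm is correct for $g$, and $\frac12-\epsilon$ otherwise. This does not depend on the label, because one of the two probes always lacks the extra $\frac12$. A Nash rule of the min-player passes and has value $\frac12$. Averaging over $c$ gives the same listed constant behind every door. So Assumption 1 holds exactly. The same check gives Assumption 2 in Family III, where the interaction is zero.

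In Family II, the max-player's booster rule selects arm 1. The min-player's booster rule passes against an arm she believes correct and probes otherwise. Hence every order-1 rule is deterministic, agrees at $y_c$ and $y_c'$, and avoids the trap. Its best-response values therefore agree at the two states. They lie in $\{\frac12,\frac12-\epsilon\}$ for the max-player's rules, and in $\{\frac12,\frac12+\frac\Gamma2\}$ for the min-player's rules. So Assumption 2 holds exactly.

To bound $d$, apply Proposition 1(b). At every step other than $H-1$, two cells of weight one suffice. At step $H-1$, take one cell for each state, row and column, merging copies of actions. Weight each cell by the largest possible probability of its state. These probabilities sum to at most two over the states, so $W_{H-1}\le6(K+1)$.

### D.3 Many probes are needed

Draw all unknown parameters independently and uniformly. The *reference game* has the same $\theta$, no secret door and, in Family I, no extra $\frac12$.

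Couple the algorithm's runs in the real and reference games until the reference run opens $w^*$ or displays the label $i^*$. Call this event the *alarm*. Given $\theta$ and the whole reference run, $(w^*,i^*,b^*)$ is still uniform. The alarm therefore has conditional probability at most
$$\frac T{M^{H-2}}+\frac T{64T^2}\le\frac18.$$

Let $n$ be the expected number of probes in the reference run. We show that $n>n^\star$.

Fix an episode $t$. In Families I and III, let $c$ be its context and let $\hat a$ be the row played. In Family II, draw a fresh uniform $c$ and let $\hat a$ be drawn from $\mu_t$ at $y_c'$.

In the real game, the min-player can hold the value to $\frac12-\epsilon\Pr(\hat a\ne\theta_c)$. In Family I she plays the probe other than $b^*$. In Family II she opens $w^*$ and plays the trap. In Family III any column will do. By the coupling,
$$\mathbb E\big(V^*-V^{\mu_t,\dagger}\big)\ge\epsilon\big(\Pr\nolimits_{\rm ref}(\hat a\ne\theta_c)-\tfrac18\big).\tag{D.1}$$

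We bound this probability by the change of measure of Auer et al. (2002). Fix $c$ and the other coordinates of $\theta$. Run the reference game for $t-1$ episodes, but stop just before observing a probe that would take the number of probes in context $c$ above $n_0=8n/m$. Averaged over $c$ and $\theta$, the probability of stopping is at most $1/8$, by Markov's inequality.

Let $P_a$ be the law of the stopped run when $\theta_c=a$. Let $P_0$ be its law when context $c$ has no correct arm. Let $n_a$ be the expected number, under $P_0$, of observed probes against arm $a$ in context $c$. Then $\sum_an_a\le n_0$, and the chain rule gives
$$\mathrm{KL}(P_0\|P_a)=n_a\,\mathrm{kl}(\tfrac12-\epsilon,\tfrac12)\le4\epsilon^2n_a.$$
The events $\{\text{no stop},\ \hat a=a\}$ are disjoint. Pinsker's and Jensen's inequalities therefore give
$$\Pr\nolimits_{\rm ref}(\hat a=\theta_c)\le\frac18+\frac1K+\sqrt{\frac{2\epsilon^2n_0}K}\le\frac58+\frac18\sqrt{\frac n{n^\star}}.$$
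If $n\le n^\star$, then (D.1) yields $\mathbb E\,\mathrm{Reg}_+\ge\epsilon T/8>R$, a contradiction. Hence $n>n^\star$. Since $n\le T$, part (c) follows.

### D.4 Probes are costly

In Family I, let the max-player deviate by opening $w^*$ and playing $\theta_c$. Her gain over $V^*$ is half the probability that $\nu_t$ plays probe$_{b^*}$ at $(c,i^*)$. If no alarm has occurred before episode $t$, then $\nu_t$ is the policy of the reference run.

Condition on that run. The door $w^*$ is untried with probability at least $\frac12$, and $b^*$ is a fair bit. The label $i^*$ is uniform, and at most a fraction $1/(64T)$ of the labels have been displayed. These three parameters are independent. The expected gain in episode $t$ is therefore at least
$$\frac18\Big(\Pr\nolimits_{\rm ref}(\text{a probe in episode }t)-\frac1{64T}\Big).$$
Summing over $t$ gives $\mathbb E\,\mathrm{Reg}_-\ge(n-\frac1{64})/8\ge n^\star/16$.

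In Family II, let the max-player play the counter at $y_c$ and arm $\theta_c$ at $y_c'$. She gains $\Gamma/2$ whenever the min-player probes behind an ordinary door, and otherwise loses at most $\epsilon$. By the coupling, the expected number of such probes is at least $n/2$. Thus $\mathbb E\,\mathrm{Reg}_-\ge\Gamma n^\star/4-9R$.

These bounds hold on average over each family, and so on one of its games. Every deviation used above is a fixed Markov policy that does not depend on the learner's draw. This proves the statement about correlated mixtures. ∎

## Appendix E. Proof of Theorem 1

*Sufficiency.* For a large absolute constant $C$, take
$$q_-=\frac{Cd\kappa T}{R_1^2},\qquad q_+=\frac{Cd\kappa T}{R_2^2}.$$
Then $q_+\le q_-$, and the condition $R_1\gtrsim\sqrt{d\kappa T}$ ensures $q_-\le z^2$. The square-root terms in Theorem 2 are $R_1/\sqrt C$ for the max-player and $R_2/\sqrt C$ for the min-player.

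Put $G=1$ for Theorem 2(a) and $G=H^2\Gamma$ for Theorem 2(b). If $R_1^2R_2\ge C^2Gd\kappa T^2$, then $q_-GT\le R_2/C$ and $q_+GT\le R_1/C$, as required. The alternative $R_1\gtrsim\Gamma T$ in part (a) is covered by Theorem 2(c).

*Necessity.* Take $K=\lfloor c_1d/\ln2T\rfloor$ and $m=\lfloor c_1\kappa/\ln2T\rfloor$ for a small absolute constant $c_1$. For large $C_0$, the instances of Theorem 3 have parameters at most $d$ and $\kappa$. Moreover $Km=\Omega(d\kappa/\ln^2 2T)$ and $Km\le T$.

Theorem 3(c) with $R=R_1$ gives $R_1\ge\sqrt{KmT}/288$. This also holds trivially when $R_1>T/36$.

If $R_1\le\Gamma T/36$, Theorem 3(a) gives $R_2\ge n^\star/16$ under Assumption 1, and Theorem 3(b) gives $10R_2\ge\Gamma n^\star/4$ under Assumption 2. These are the stated product conditions. If $R_1>\Gamma T/36$, the first alternative in part (a) holds, and the condition in part (b) follows from $R_1^2R_2\ge R_1^3=\Omega(\Gamma KmT^2)$. ∎

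## Appendix F. Proof of the Decoupling Coefficient Bounds

It suffices to treat one step $h$ and then sum over the steps. Residuals are bounded by two.

*Proof of Proposition 1(a).* For each $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge1/T$, consider the $n_\alpha$ rounds with $|\mathbb E_{\tilde\pi^t}\tilde{\mathcal E}^t_h|\in(\alpha,2\alpha]$. All remaining rounds contribute at most two in total.

Process the rounds of one scale in order. Put round $t$ into the first bucket whose current members $t'$ satisfy $\sum_{t'}(\mathbb E_{\tilde\pi^{t'}}\tilde{\mathcal E}^t_h)^2\le\alpha^2$. Each bucket is an $\alpha$-independent sequence, so it has at most $E$ members.

Let $\Sigma_\alpha$ be the contribution of these rounds to the double sum in Definition 2 at step $h$. Every skipped bucket adds at least $\alpha^2$ to it. Hence $\Sigma_\alpha\ge\alpha^2(n_\alpha-E)_+^2/(2E)$, and
$$2\alpha n_\alpha\le2\alpha E+2\sqrt{2E\Sigma_\alpha}\le2\alpha E+\gamma\Sigma_\alpha+2E/\gamma.$$
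Sum over the $O(\ln2T)$ scales and use $\gamma\le1$. ∎

*Proof of Proposition 1(b).* Fix a cell of weight $w$. Let $u_t\le w$ be its probability under $\tilde\pi^t$, let $\delta_t$ be the value of $\tilde{\mathcal E}_h^t$ on it, and put $S_t=\sum_{t'<t}u_{t'}$.

The rounds with $S_t<w$ have total mass at most $2w$, so they contribute at most $4w\le16w/(4\gamma)$. In every other round $u_t\le S_t$, and
$$u_t|\delta_t|\le\gamma S_t\delta_t^2+\frac{u_t^2}{4\gamma S_t}\le\gamma S_t\delta_t^2+\frac{2w}{4\gamma}\ln\frac{S_{t+1}}{S_t}.$$
The logarithms sum to at most $\ln T$. Summing over the cells completes the proof. ∎
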